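# The Optimal Subset Size for Learning Kernel Weights in Multiple Kernel Clustering

Claude

*Autonomous unpublished manuscript*

## Abstract

The kernel weights of SimpleMKKM can be approximated from one subset of $r$ of the $n$ training points, with error of order $r^{-1/2}$. We ask how small $r$ can be if the training set is split into $n/r$ subsets and kernel values are available only inside each subset. Under an eigenvalue gap, the answer is
$$r=\Big(\frac12+o(1)\Big)\frac{\log n}{\log\log n}.$$
Above this threshold, an estimator that averages characteristic polynomials agrees with full-sample SimpleMKKM up to $o(n^{-1/2})$. Below it, no estimator attains the rate $n^{-1/2}$ uniformly. If the eigenvalues decay as $j^{-a}$, the sharp constant becomes $1/(2a)$. In contrast, averaging the weights of the subsets requires $r=\Omega(\sqrt n)$, and without the gap every estimator requires $r=\Omega(n)$.

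## 1. Introduction

Multiple kernel clustering (MKC) learns a combination of base kernels together with a clustering. SimpleMKKM (Liu, 2022) chooses the weights by minimizing the sum of the $k$ largest eigenvalues of the combined kernel matrix. This requires all $n^2$ entries of every base kernel matrix.

Liang et al. (2023) study the weights learned from a subset of size $r$. Under an eigenvalue gap, they bound the distance to the full-sample weights by $\widetilde{\mathcal O}(k\sqrt{1/r-1/n})$, and they recommend $r=\Theta(\sqrt n)$ for a Nyström algorithm built on these weights. Their experiments contain a step that their theory does not examine: the weights of 50 subsets are averaged.

This step raises a question. *Can many subsets make up for each subset being small, and how small can they be?* Using more subsets reduces variance. However, no kernel value between different subsets is observed, so some information may be lost however many subsets there are.

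We show that information is indeed lost, but that the loss is only $r^{-r+o(r)}$. The reason is that the population eigenvalues are the zeros of a Fredholm determinant. A subset of size $r$ estimates its first $r$ coefficients without bias, and the remaining coefficients decay factorially.

Our contributions are as follows.

1. We give an estimator with no tuning parameter besides $r$. Its distance to the full-sample weights is of order $(nr)^{-1/2}+r^{-r+o(r)}$. It reads $nr$ entries per kernel, as does the Nyström algorithm above, whose weights have error of order $r^{-1/2}$.
2. We prove a lower bound for all estimators of the population weights. This identifies the optimal subset size, including its leading constant, for every polynomial eigenvalue decay.
3. We show that polynomially large subsets are necessary if one averages the weights or drops the gap.

Section 2 defines the problem and the estimator, and Section 3 discusses earlier work. Section 4 contains the main results. Section 5 treats weight averaging and the role of the gap, and Section 6 concludes. The proofs are in the appendices.

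## 2. Preliminaries

### 2.1. Notations and General Assumptions

The points $x_1,\dots,x_n$ are i.i.d. with law $\rho$. The base kernels are $K_p(x,y)=\phi_p(x)^\top\phi_p(y)$ for $p\in[m]$. Each $\phi_p$ is a measurable map into the unit ball of a separable real Hilbert space.

We write $\triangle$ for the probability simplex in $\mathbb R^m$. The symbol $\|\cdot\|$ denotes the Euclidean or operator norm, and $\|\cdot\|_{\rm HS}$ and $\|\cdot\|_1$ denote the Hilbert–Schmidt and trace norms. The $j$-th elementary symmetric function of a sequence, or of the eigenvalues of a matrix, is $\sigma_j$.

### 2.2. Multiple Kernel Clustering on Subsets

Put
$$K_\alpha=\sum_p\alpha_p^2K_p,\qquad \phi_\alpha=(\alpha_1\phi_1,\dots,\alpha_m\phi_m),\qquad T_\alpha=\mathbb E\,\phi_\alpha(x)\phi_\alpha(x)^\top .$$
Let $\lambda_1(\alpha)\ge\lambda_2(\alpha)\ge\cdots$ be the eigenvalues of $T_\alpha$, padded with zeros. The nonzero ones are those of the integral operator of $K_\alpha$ on $L^2(\rho)$. The population objective and weights are
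$$f(\alpha)=\sum_{j=1}^k\lambda_j(\alpha),\qquad \alpha^*\in\operatorname*{argmin}_{\alpha\in\triangle}f(\alpha).$$
Replacing $\rho$ by the empirical distribution gives $\hat T_\alpha$, $f_n$ and the SimpleMKKM weights $\hat\alpha_n$.

Let $n=Br$, and split the sample into $B$ consecutive subsets of size $r\ge k$. Write $\mathbf K_p^{(b)}$ for the $r\times r$ matrix of $K_p$ on subset $b$. Let $f^{(b)}(\alpha)$ be the sum of the $k$ largest eigenvalues of $\mathbf K_\alpha^{(b)}/r$.

A **subset estimator** is any possibly randomized function of the $mB$ matrices $\mathbf K_p^{(b)}$. It does not see the raw points.

**Key problems.**

1. How accurately can a subset estimator recover $\alpha^*$?
2. For which $r$ can it reproduce $\hat\alpha_n$ with an error negligible relative to $n^{-1/2}$?

### 2.3. Averaging Characteristic Polynomials

Our estimator has four steps.

1. Compute a pilot $\bar\alpha$ that minimizes the convex function $B^{-1}\sum_bf^{(b)}$ on $\triangle$.
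2. Define
$$\tilde D(\alpha,\zeta)=\frac1B\sum_{b=1}^B\sum_{j=0}^r\frac{\sigma_j(\mathbf K_\alpha^{(b)})}{r(r-1)\cdots(r-j+1)}\Big(-\frac1\zeta\Big)^j. \tag{1}$$
3. Let $\tilde f(\alpha)$ be the real part of the sum of the $k$ roots of $\zeta^r\tilde D(\alpha,\zeta)$ with largest modulus. Resolve ties in favor of the smallest value, so that $\tilde f$ is lower semicontinuous.
4. Output a minimizer $\tilde\alpha$ of $\tilde f$ on $\mathcal N=\{\alpha\in\triangle:\|\alpha-\bar\alpha\|\le r^{-1/8}\}$.

If the denominator in (1) were $r^j$, then $\zeta^r\tilde D$ would be the average characteristic polynomial of the matrices $\mathbf K_\alpha^{(b)}/r$. The falling factorial makes each coefficient unbiased. One evaluation of $\tilde f$ takes $\mathcal O(mnr+nr^2)$ arithmetic operations, plus finding the roots of one polynomial of degree $r$.

## 3. Related Work

### 3.1. Approximating Kernel Weights and Eigenvalues

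The closest work is Liang et al. (2023). Liang et al. (2025) later construct core kernels of size $\widetilde{\mathcal O}(\varepsilon^{-2})$ that preserve the weights to accuracy $\varepsilon$. For the normalized eigenvalues of a single bounded matrix, Swartworth and Woodruff (2024) show that one principal submatrix of size $\widetilde{\mathcal O}(\varepsilon^{-2})$ suffices, which is optimal up to logarithms.

At $\varepsilon=n^{-1/2}$, all these guarantees require a matrix of size about $n$. Our matrices have sublogarithmic size, and we read $o(n\log n)$ entries per kernel in total.

The bias of order $1/r$ in averaged local estimators is familiar from distributed estimation (Zhang et al., 2013). Proposition 5.1 is an instance of it.

### 3.2. Spectra from Moments and Determinants

The determinant expansion and its resolvent identity are due to Fredholm (1903). Bornemann (2010) uses the expansion to analyze quadrature. Johri et al. (2017) approximate the leading eigenvalues of a quantum state through a truncated characteristic polynomial, and Shin et al. (2024) prove a factorial truncation bound for traces of powers. The truncation idea is therefore not new.

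Kong and Valiant (2017) estimate covariance spectra from unbiased moment estimates. They also use Chebyshev polynomials to construct spectra with matching moments, and our lower bound adapts this device. Proposition 5.2 uses the label-switching effect known from mixture models (Heinrich and Kahn, 2018).

To our knowledge, the sharp subset threshold and the equivalence with the full-sample solution are new. The equivalence rests on a bound for the *relative* error of (1). The terms of (1) can be exponentially large in the inverse gap, yet the constants in our bounds are polynomial.

## 4. Main Results

Normalize the spectrum at the optimum by $\mu_j=\lambda_j(\alpha^*)/\|\alpha^*\|^2$. Then $\sum_j\mu_j\le1$.

**Assumption 4.1.** For some $\Delta>0$, we have $\mu_k-\mu_{k+1}\ge\Delta$.

**Remark.** This concerns one gap at one weight vector. It follows from the population version of the assumption of Liang et al. (2023), which requires $k$ gaps on the whole simplex. It implies $k\le1/\Delta$. The estimator does not need to know $\Delta$.

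From now on, $\lesssim$ hides a factor $(2m/\Delta)^C$, where $C$ is an absolute constant.

**Theorem 4.2.** *There is an absolute constant $C_0$ such that, under Assumption 4.1 and for $r\ge r_0:=(2m/\Delta)^{C_0}$,*
$$\mathbb E\|\tilde\alpha-\hat\alpha_n\|\lesssim\frac1{\sqrt{nr}}+\beta_r,\qquad \mathbb E\|\tilde\alpha-\alpha^*\|\lesssim\frac1{\sqrt n}+\beta_r,$$
*where*
$$\beta_r=\Big(\frac{16}\Delta\Big)^{r+1}\sigma_{r+1}(\mu)\le\frac{(16/\Delta)^{r+1}}{(r+1)!}.$$

**Remark.** The term $\beta_r$ does not decrease with the number of subsets. The next theorem shows that such a term is unavoidable.

For $a,A\ge1$, let $\mathcal P$ consist of all models $(\rho,K_1,\dots,K_m)$ that satisfy Assumption 4.1 and $\mu_j\le Aj^{-a}$ for every $j$. When $a=1$, the decay condition holds automatically. Define
$$\mathcal R(n,r)=\inf_{\check\alpha}\ \sup_{\mathcal P}\ \mathbb E\|\check\alpha-\alpha^*\|,$$
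where the infimum is over subset estimators.

**Theorem 4.3.** *Let $m,k\ge2$, $\Delta\le k^{-a}/24$ and $r\ge r_0$. With $C_a$ depending only on $a$,*
$$\frac{\Delta}{12m}\left[\frac1{\sqrt n}+\Big(\frac1{32\Delta(2r)^a}\Big)^r\right]\le\mathcal R(n,r)\lesssim\frac1{\sqrt n}+\Big(\frac{C_aA}{\Delta r^a}\Big)^r .$$

**Corollary 4.4.** *Fix $m,k,a,A,\Delta$ as above. Let $n\to\infty$ and put $L_n=\log n/\log\log n$.*

1. *If $r/L_n\to c\in(0,\infty)$, then $\mathcal R(n,r)=n^{-\min(ac,\,1/2)+o(1)}$.*
2. *If $\liminf r/L_n>1/(2a)$, then $\sup_{\mathcal P}\sqrt n\,\mathbb E\|\tilde\alpha-\hat\alpha_n\|\to0$.*
3. *If $\limsup r/L_n<1/(2a)$, then $\sqrt n\,\mathcal R(n,r)\to\infty$.*

**Remark.** Above the threshold, any limit law of $\sqrt n(\hat\alpha_n-\alpha^*)$ is also the limit law of $\sqrt n(\tilde\alpha-\alpha^*)$. Discarding all kernel values between subsets then costs nothing to first order, not even a constant factor.

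## 5. The Analysis of Weight Averaging and of the Gap

Let $\hat\alpha^{(b)}$ be the SimpleMKKM weights of subset $b$.

**Proposition 5.1.** *There is a model with $m=k=2$ and $\Delta=1/4$ such that, for every $B$ and every $r\ge2$,*
$$\mathbb E\Big\|\frac1B\sum_b\hat\alpha^{(b)}-\alpha^*\Big\|\ge\frac1{128r}.$$

**Proposition 5.2.** *There is a family of models with $m=k=2$ and no uniform gap such that*

1. *$\mathbb E\|\hat\alpha_n-\alpha^*\|=\mathcal O(n^{-1/2})$ uniformly over the family;*
2. *every subset estimator has expected error at least $(nr)^{-1/4}/200$ on some member.*

**Remark.** To attain the rate $n^{-1/2}$, weight averaging thus needs $r=\Omega(\sqrt n)$. On the family in Proposition 5.2, every method needs $r=\Omega(n)$.

## 6. Conclusions and Future Works

Under an eigenvalue gap, the critical subset size for learning the SimpleMKKM weights is $\frac12\log n/\log\log n$. Averaging characteristic polynomials attains it and adapts to faster eigenvalue decay.

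Two limitations suggest further work.

1. The exponents in $r_0$ and in $\lesssim$ are not optimized, and the threshold is asymptotic. We report no experiments and make no claim about the best $r$ at a practical sample size.
2. The results concern the weights. Producing a common partition of all points still requires comparing points from different subsets.

## A. Overview of the Proofs

### A.1. Proof Technique of Theorem 4.2

We compare $\tilde D$ with
$$D(\alpha,\zeta)=\det(I-T_\alpha/\zeta),\qquad D_n(\alpha,\zeta)=\det(I-\hat T_\alpha/\zeta)$$
on a circle passing through the gap. We regroup (1) by the order of its Hoeffding components. Fredholm's identity then sums each group up to a small remainder, which captures the cancellation in (1).

The ratios $\tilde D/D$ and $D_n/D$ turn out to have the same linear term. It cancels in a contour integral for $\tilde f-f_n$. Since the estimates also hold for complex weights, they control gradients and hence minimizers.

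### A.2. Proof Technique of Theorem 4.3

Suppose the kernels treat $r+1$ points symmetrically. The law of the $r\times r$ kernel matrices then depends on the masses of these points only through $\sigma_1,\dots,\sigma_r$. We take the masses to be the roots of a polynomial and change its constant term. A Chebyshev factor keeps the roots real, while the largest root, and with it $\alpha^*$, moves.

## B. Detailed Proof

### B.1. Quadratic Growth

**Lemma B.1.** *For any distribution with $f^*:=\min_\triangle f>0$, we have $\alpha_p^*\ge f^*$ for all $p$, and*
$$f(\alpha)-f^*\ge f^*\|\alpha-\alpha^*\|^2\qquad(\alpha\in\triangle).$$

*Proof.* Let $L_{K_p}$ be the integral operator of $K_p$. Let $\mathcal C\subset[0,1]^m$ be the closed convex hull of the vectors $(\operatorname{Tr}(L_{K_p}P))_p$, where $P$ ranges over orthogonal projections of rank at most $k$. Ky Fan's principle gives $f(\alpha)=\max_{c\in\mathcal C}\sum_pc_p\alpha_p^2$.

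By the minimax theorem, there is $c\in\mathcal C$ such that $\alpha^*$ minimizes $\sum_pc_p\alpha_p^2$ on $\triangle$, with value $f^*$. Since $f^*>0$, every $c_p$ is positive and $c_p\alpha_p^*=f^*$. Hence $c_p,\alpha_p^*\ge f^*$, and
$$f(\alpha)\ge\sum_pc_p\alpha_p^2=f^*+\sum_pc_p(\alpha_p-\alpha_p^*)^2.\qquad\square$$

### B.2. The Relative Error of the Averaged Polynomial

Put
$$s=\|\alpha^*\|^2,\qquad g=\Delta s,\qquad M=\frac{16}\Delta,\qquad u=\frac{\Delta^2}{24m},\qquad v=\frac u{2m}.$$
Then $\alpha_p^*\ge f^*\ge g\ge\Delta/m$. Let $\mathcal U,\mathcal V\subset\mathbb C^m$ be the closed polydiscs about $\alpha^*$ with radii $u$ and $v$. With $\gamma=\lambda_k(\alpha^*)-g/2\in[g/2,s]$, define
$$\Gamma=\{|\zeta|=\gamma\},\qquad \mathcal A=\{\,\big||\zeta|-\gamma\big|\le g/4\}.$$
We complexify the feature space and keep $\top$ bilinear, so that $T_\alpha$ is polynomial in $\alpha$.

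Fix $(\alpha,\zeta)\in\mathcal U\times\mathcal A$. Since $u\le\Delta\alpha_p^*/24$,
$$|\alpha_p|^2\le2(\alpha_p^*)^2,\qquad\|\phi_\alpha(x)\|^2\le2s,$$
$$\|T_\alpha-T_{\alpha^*}\|\le(\|\alpha\|+\|\alpha^*\|)\|\alpha-\alpha^*\|\le g/8.$$
The point $\zeta$ is at distance at least $g/4$ from zero and from the spectrum of the self-adjoint operator $T_{\alpha^*}$. Consequently,
$$\|(\zeta-T_\alpha)^{-1}\|\le\frac8g,\qquad |D|^{-1}=\big|\det\big(I+T_\alpha(\zeta-T_\alpha)^{-1}\big)\big|\le e^M. \tag{2}$$
The second bound uses $|\det(I+X)|\le e^{\|X\|_1}$ and $\|T_\alpha\|_1\le2s$.

Define the symmetric functions
$$h_j(y_1,\dots,y_j)=(-1/\zeta)^j\det[K_\alpha(y_i,y_l)]_{i,l\le j},$$
$$R_j(y_1,\dots,y_j)=(-1)^j\det[\phi_\alpha(y_i)^\top(\zeta-T_\alpha)^{-1}\phi_\alpha(y_l)]_{i,l\le j}.$$
The Gram–Hadamard inequality $|\det[\mathbf a_i^\top\mathbf b_l]|\le\prod_i\|\mathbf a_i\|\|\mathbf b_i\|$ gives
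$$|h_j|\le M^j,\qquad|R_j|\le M^j. \tag{3}$$

We use two classical expansions.

**Fredholm expansion** (see Simon, 2005). For a finite complex measure $\nu$,
$$\det\Big(I-\zeta^{-1}\int\phi_\alpha\phi_\alpha^\top\,d\nu\Big)=\sum_{j\ge0}\frac1{j!}\int h_j\,d\nu^{\otimes j}. \tag{4}$$
Write $\rho^lh$ for the integral of $h$ over its last $l$ arguments. Take $\nu=\rho+\sum_{j=1}^it_j\delta_{y_j}$ in (4). By the matrix determinant lemma, the coefficient of $t_1\cdots t_i$ on the left is $D\,R_i(y_1,\dots,y_i)$. Comparing coefficients gives
$$D\,R_i=\sum_{l\ge0}\frac{\rho^lh_{i+l}}{l!}. \tag{5}$$

**Hoeffding decomposition** (see Lee, 1990). For a bounded symmetric function $h$ of $j\le r$ variables, let $U(h)$ be its average over all $j$-element subsets of $r$ i.i.d. points. Let $\pi_i$ center a function of $i$ variables in each variable. This is an orthogonal projection in $L^2(\rho^{\otimes i})$. Then
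$$U(h)=\sum_{i=0}^j\binom jiU(\pi_i\rho^{j-i}h).$$
Terms of different orders $i$ are orthogonal, and $\mathbb E|U(\pi_iG)|^2\le\binom ri^{-1}\|G\|_\infty^2$ for symmetric $G$.

Finally, set
$$N=(\zeta-T_\alpha)^{-1}(\hat T_\alpha-T_\alpha),\qquad \ell=-\operatorname{Tr}N=\frac1n\sum_{i=1}^n\big(R_1(x_i)-\mathbb ER_1\big).$$
By (3), $\|\ell\|_{L^2}\le M/\sqrt n$.

**Lemma B.2.** *If $r\ge eM^2$, then at every point of $\mathcal U\times\mathcal A$,*
$$\Big\|\frac{\tilde D}D-1-\ell\Big\|_{L^2}\le\frac{eM^2+1}{\sqrt{nr}}+\beta_r.$$

*Proof.* The function $\sigma_j$ of a matrix is the sum of its principal minors of order $j$. Hence $\tilde D$ is the average of $B$ independent copies of
$$\sum_{j=0}^r\frac{U(h_j)}{j!}=\sum_{i=0}^r\frac{U(\pi_iG_i)}{i!},\qquad G_i=\sum_{l=0}^{r-i}\frac{\rho^lh_{i+l}}{l!}.$$
By (5), we can write $G_i/D=R_i+\tau_i$, where $R_0=1$ and
$$\tau_i=-\frac1D\sum_{l>r-i}\frac{\rho^lh_{i+l}}{l!}.$$
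After averaging, $R_0$ and $R_1$ contribute exactly $1+\ell$. Three contributions remain.

*The terms $R_i$ with $i\ge2$.* These are centered and orthogonal. We use $\binom ri\ge(r/i)^i$ and $i^i\le e^ii!$. After averaging, their squared $L^2$ norm is at most
$$\frac1B\sum_{i=2}^r\frac{M^{2i}}{(i!)^2\binom ri}\le\frac1B\sum_{i\ge2}\frac{(eM^2/r)^i}{i!}\le\frac{e^2M^4}{nr}.$$

*The terms $\tau_i$ with $i\ge1$.* By (2) and (3), $|\tau_i|\le e^{2M}M^{r+1}/(r+1-i)!$. Their contribution from one subset is centered, with $L^2$ norm at most
$$e^{2M}\frac{(2M)^{r+1}}{(r+1)!}\le e^{2M}8^{-r}\le\frac1r.$$
Here we used $r\ge eM^2$ and $M\ge16$. Averaging reduces this norm to at most $1/(r\sqrt B)=1/\sqrt{nr}$.

*The bias $\tau_0$.* By Cauchy–Binet, $\det[K_\alpha(y_i,y_l)]_{i,l\le j}$ is a homogeneous polynomial of degree $j$ in $\alpha_1^2,\dots,\alpha_m^2$ with nonnegative coefficients. Its modulus is therefore at most $2^j$ times its value at $\alpha^*$. By (4), the mean of that value is $j!\,s^j\sigma_j(\mu)$. Thus
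$$|\rho^jh_j|/j!\le(M/2)^j\sigma_j(\mu).$$
Since $\sum_j\mu_j\le1$, we have $\sigma_l(\mu)\le1/l!$ and $\sigma_{r+1+l}(\mu)\le\sigma_{r+1}(\mu)/l!$. It follows that
$$|\tau_0|\le e^{3M/2}(M/2)^{r+1}\sigma_{r+1}(\mu)\le\beta_r.\qquad\square$$

**Lemma B.3.** *Let $X$ be a random function, holomorphic near $\mathcal U\times\mathcal A$, with $\|X(\alpha,\zeta)\|_{L^2}\le\eta$ throughout this set. Then $\big\|\sup_{\mathcal V\times\Gamma}|X|\big\|_{L^2}\lesssim\eta$.*

*Proof.* Cover $\Gamma$ by $\mathcal O(1/\Delta)$ discs of radius $g/8$ centered on $\Gamma$. The doubled discs lie in $\mathcal A$. Expand $X$ about $\alpha^*$ and the center of one disc. By Cauchy's formula and Minkowski's inequality, the Taylor coefficient with multi-index $(\kappa,l)$ has $L^2$ norm at most $\eta u^{-|\kappa|}(g/4)^{-l}$.

The supremum over $\mathcal V$ and that disc therefore has $L^2$ norm at most
$$\eta\sum_{\kappa,l}(2m)^{-|\kappa|}2^{-l}=2\eta\Big(1-\frac1{2m}\Big)^{-m}\le4\eta.$$
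Summing over the discs proves the claim. $\square$

### B.3. The Proof of Theorem 4.2

Put $\eta=(nr)^{-1/2}+\beta_r$, and note that $1/n\le\eta$. Every lower bound on $r$ used below holds once $C_0$ is large enough.

**Step 1: localization.** Let $T$, $\hat T$ and $\hat T^{(b)}$ be the population, full-sample and subset operators with all weights equal to one. The weighted operators are obtained by multiplying these on both sides by $\bigoplus_p\alpha_pI$. Set
$$W=\frac1B\sum_b\|\hat T^{(b)}-T\|_{\rm HS},\qquad w_0=\frac{g\,r^{-1/4}}{8k}.$$
We have $\mathbb EW\le m/\sqrt r\le w_0/2$. Changing one point changes $W$ by at most $2m/n$. Since $r\le n$, McDiarmid's inequality gives
$$\Pr(W>w_0)\le\exp\Big(-\frac{nw_0^2}{8m^2}\Big)\lesssim\frac1n.$$

By Weyl's inequality, both $f_n$ and $B^{-1}\sum_bf^{(b)}$ are within $kW$ of $f$ on $\triangle$. If $W\le w_0$, Lemma B.1 therefore places both $\hat\alpha_n$ and $\bar\alpha$ within $r^{-1/8}/2$ of $\alpha^*$. In that case,
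$$\hat\alpha_n\in\mathcal N,\qquad\mathcal N\subset\{\|\alpha-\alpha^*\|\le v/2\},\qquad\min_\triangle f_n\ge g/2. \tag{6}$$

**Step 2: comparison of determinants.** With suprema over $\mathcal V\times\Gamma$, define
$$Z_0=\sup|\operatorname{Tr}(\hat T_\alpha-T_\alpha)|,\quad Z_1=\sup|\tilde D/D-1-\ell|,\quad Z_2=\sup|\ell|,\quad Z_3=\sup\|N\|_{\rm HS}.$$
Lemmas B.2 and B.3 give $\mathbb EZ_1\lesssim\eta$. Lemma B.3 also gives $\mathbb EZ_0^2,\mathbb EZ_2^2\lesssim1/n$, since the functions involved are centered averages of bounded variables. By (2), $Z_3\le(16/g)\|\hat T-T\|_{\rm HS}$, so $\mathbb EZ_3^2\lesssim1/n$.

Let $\mathcal E$ be the event that $W\le w_0$ and $Z_1,Z_2,Z_3\le1/4$. Markov's inequality gives $\Pr(\mathcal E^c)\lesssim\eta$.

On $\mathcal E$,
$$\frac{D_n}D=\det(I-N)=\exp\Big(\ell-\sum_{j\ge2}\frac{\operatorname{Tr}N^j}j\Big),\qquad|\operatorname{Tr}N^j|\le Z_3^j\quad(j\ge2).$$
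Thus $|D_n/D-1|<1$ and $|\tilde D/D-1|\le1/2$ on $\mathcal V\times\Gamma$. For the principal logarithm,
$$|\log(D_n/D)-\ell|\le Z_3^2,\qquad|\log(\tilde D/D)-\ell|\le2Z_1+2Z_2^2. \tag{7}$$

**Step 3: comparison of objectives.** The function $D(\alpha^*,\cdot)$ has exactly $k$ zeros outside $\Gamma$, counted with multiplicity. By (2) and continuity, the same holds for every $\alpha\in\mathcal V$. On $\mathcal E$, Rouché's theorem in the variable $1/\zeta$ gives the same count for $D_n$ and $\tilde D$.

For $\alpha\in\mathcal V\cap\triangle$, the sums of these zeros are $f$, $f_n$ and $\tilde f$, respectively. The last sum is real because the zeros are invariant under conjugation.

Suppose $F(\zeta)=1-c/\zeta+\cdots$ is entire in $1/\zeta$ and has no zero on $\Gamma$. The residue theorem, applied between $\Gamma$ and a large circle, shows that its zeros outside $\Gamma$ sum to
$$c-\frac1{2\pi \mathrm i}\oint_\Gamma\zeta\,\frac{F'(\zeta)}{F(\zeta)}\,d\zeta.$$
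This formula extends $f$, $f_n$ and $\tilde f$ holomorphically to $\mathcal V$. The coefficient $c$ is $\operatorname{Tr}T_\alpha$ for $D$, and it is $\operatorname{Tr}\hat T_\alpha$ for both $D_n$ and $\tilde D$. Integration by parts gives
$$\tilde f-f_n=\frac1{2\pi \mathrm i}\oint_\Gamma\Big(\log\frac{\tilde D}D-\log\frac{D_n}D\Big)d\zeta,$$
$$f_n-f=\operatorname{Tr}(\hat T_\alpha-T_\alpha)+\frac1{2\pi \mathrm i}\oint_\Gamma\log\frac{D_n}D\,d\zeta.$$
By (7) and $\gamma\le1$, on $\mathcal E$ we obtain
$$\sup_{\mathcal V}|\tilde f-f_n|\le2Z_1+2Z_2^2+Z_3^2,\qquad\sup_{\mathcal V}|f_n-f|\le Z_0+Z_2+Z_3^2. \tag{8}$$

**Step 4: comparison of minimizers.** On $\mathcal E$, (6) gives $\tilde f(\tilde\alpha)\le\tilde f(\hat\alpha_n)$. Apply Lemma B.1 to the empirical distribution, and then Cauchy's estimate for the gradient:
$$\begin{aligned}\frac g2\|\tilde\alpha-\hat\alpha_n\|^2&\le(f_n-\tilde f)(\tilde\alpha)-(f_n-\tilde f)(\hat\alpha_n)\\&\le\frac{2\sqrt m}v\,\sup_{\mathcal V}|\tilde f-f_n|\;\|\tilde\alpha-\hat\alpha_n\|.\end{aligned}$$
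Hence $\|\tilde\alpha-\hat\alpha_n\|\lesssim\sup_{\mathcal V}|\tilde f-f_n|$. The same argument for $f$ and $f_n$ gives $\|\hat\alpha_n-\alpha^*\|\lesssim\sup_{\mathcal V}|f_n-f|$.

The right sides in (8) have expectations $\lesssim\eta$ and $\lesssim n^{-1/2}$, respectively. On $\mathcal E^c$, all distances between weight vectors are at most $\sqrt2$. Both claims follow. $\square$

### B.4. The Proof of Theorem 4.3

**Upper bound.** For $a=1$, we have $\sigma_j(\mu)\le1/j!\le(e/j)^j$. For $a>1$, take $z=j^a/A$. Then
$$\sigma_j(\mu)\le z^{-j}\prod_i(1+z\mu_i)\le\Big(\frac A{j^a}\Big)^j\exp\Big(j\int_0^\infty\log(1+x^{-a})\,dx\Big),$$
and the integral is finite. In both cases,
$$\beta_r\le\big(C_aA/(\Delta r^a)\big)^{r+1}. \tag{9}$$
If the base in (9) is at most one, Theorem 4.2 gives the upper bound. Otherwise the bound is trivial.

**A family of models.** The lower bound needs only $r\ge1/\Delta$. On $\{0,1,\dots,k+r\}$, define
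$$K_1(x,y)=c(x)\mathbf 1\{x=y\ne0\},\qquad K_2=\dots=K_m=\mathbf 1\{x=y\ne0\}, \tag{10}$$
where $c(x)=1/2$ for $x<k$ and $c(x)=1$ for $x\ge k$. Put $\theta=4\Delta$ and $w=(2r)^{-a}$. Assign

- mass $\theta$ to each of $1,\dots,k-1$;
- mass $q_0\in[\theta,2\theta]$ to $k$;
- masses $q_1,\dots,q_r\in[0,w]$ to $k+1,\dots,k+r$;
- the remaining mass to $0$.

This is possible because $(k+1)\theta\le1/4$ and $rw\le1/2$.

The eigenvalues of $T_\alpha$ are the numbers $\rho(x)K_\alpha(x,x)$. After division by $\|\alpha\|^2$, those for $x=1,\dots,k$ lie in $[2\Delta,8\Delta]$, and the others are at most $w\le\Delta$. Also $8\Delta\le k^{-a}$ and $w\le(k+r)^{-a}$. Every model in the family therefore belongs to $\mathcal P$.

Put $F_1=(k-1)\theta/2+q_0$ and $F_2=(k-1)\theta+q_0$. Then
$$f(\alpha)=F_1\alpha_1^2+F_2\sum_{p\ge2}\alpha_p^2,\qquad\alpha_1^*=\frac{F_2}{F_2+(m-1)F_1}.$$
Consequently,
$$-\frac{d\alpha_1^*}{dq_0}=\frac{(m-1)(F_2-F_1)}{(F_2+(m-1)F_1)^2}\ge\frac{(m-1)(k-1)}{2m^2(k+1)^2\theta}\ge\frac1{3m}. \tag{11}$$

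We use Le Cam's two-point inequality. Suppose two models have targets at distance $d$ and observation laws at total variation distance $\mathrm{TV}$. Then every estimator has expected error at least $d(1-\mathrm{TV})/2$ on one of them. Recall also that $\mathrm{TV}\le\frac12\sqrt{\chi^2}$.

**Two indistinguishable models.** Let $H$ be the monic Chebyshev polynomial of degree $r$ on $[0,w]$. Its roots lie in $(0,w)$, and it alternates between $\pm2(w/4)^r$ at $r+1$ points of $[0,w]$. Put
$$Q(x)=(x-\theta)H(x),\qquad\tau=\theta(w/4)^r.$$
At the alternation points, $Q$ alternates in sign and $|Q|\ge2(\theta-w)(w/4)^r>\tau$. Hence $Q-\tau$ has $r$ roots in $(0,w)$. Since $Q(\theta)<\tau<Q(2\theta)$, its last root $q_0'$ lies in $(\theta,2\theta)$. Moreover,
$$q_0'-\theta=\frac\tau{H(q_0')}\ge\frac\tau{(2\theta)^r}=4\Delta\big(32\Delta(2r)^a\big)^{-r}. \tag{12}$$
Use the roots of $Q$ and of $Q-\tau$ as two choices of $q=(q_0,\dots,q_r)$. These choices have the same $\sigma_1,\dots,\sigma_r$.

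The probability of any value of $(\mathbf K_1^{(b)},\dots,\mathbf K_m^{(b)})$ is a polynomial in $q$ of degree at most $r$. It is symmetric, because permuting $k,\dots,k+r$ preserves all the kernels. It is therefore a polynomial in $\sigma_1(q),\dots,\sigma_r(q)$.

The two models thus have identical observation laws for every $B$. By (11) and (12),
$$\mathcal R(n,r)\ge\frac{2\Delta}{3m}\big(32\Delta(2r)^a\big)^{-r}. \tag{13}$$

**The sampling term.** Take $q_1=\dots=q_r=0$, and compare $q_0=\theta$ with $q_0=\theta+t$, where $t=\theta/(2\sqrt n)$. The $\chi^2$ divergence for one point is at most $2t^2/\theta=\theta/(2n)$. For $n$ points, $\mathrm{TV}\le\frac12\sqrt{e^{\theta/2}-1}\le\frac12$.

By (11), $\mathcal R(n,r)\ge\Delta/(6m\sqrt n)$. Averaging this bound with (13) completes the proof. $\square$

### B.5. The Proof of Corollary 4.4

If $r\sim cL_n$, then $r\log r\sim c\log n$ and $r=o(\log n)$. Thus $(Cr^{-a})^r=n^{-ac+o(1)}$ for every constant $C>0$. Theorem 4.3 now gives part 1.

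In part 2, $r\to\infty$, and (9) gives $\beta_r=o(n^{-1/2})$ uniformly on $\mathcal P$. The first bound of Theorem 4.2 applies.

For part 3, choose $c$ with $\limsup r/L_n<c<1/(2a)$. Use the indistinguishable pair built for $r'=\lceil cL_n\rceil\ge r$. It is also indistinguishable on subsets of size $r$, so $\mathcal R(n,r)\ge n^{-ac+o(1)}$. $\square$

### B.6. The Proof of Proposition 5.1

Use the kernels (10) with $m=k=2$, and let $\rho$ be uniform on $\{1,2\}$. Then $\mu_2\ge1/4$ and $\mu_3=0$.

For any distribution on these two points, $f(\alpha)=t\alpha_1^2+\alpha_2^2$, where $t=1-\rho(1)/2$. The first weight is therefore $1/(1+t)$. This function has second derivative at least $1/4$ on $[1/2,1]$.

The subset estimate of $t$ is unbiased with variance $1/(16r)$. Taylor's theorem gives $\mathbb E\hat\alpha_1^{(b)}-\alpha_1^*\ge1/(128r)$. Averaging does not change this bias. $\square$

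### B.7. The Proof of Proposition 5.2

Use the same kernels on $\{1,2,3\}$, with
$$\rho_t=\Big(\frac23,\frac{1+t}6,\frac{1-t}6\Big),\qquad|t|\le1.$$
For any distribution with $\rho(1)\ge1/2$, the eigenvalue at point $1$ is at least $\|\alpha\|^2/4$. The smaller of the other two eigenvalues is at most this value. With $q=\max(\rho(2),\rho(3))$, the first weight is therefore
$$\frac{\rho(1)+q}{\frac32\rho(1)+2q}. \tag{14}$$
This is a Lipschitz function of the masses on $\{\rho(1)\ge1/2\}$. The empirical distribution leaves that set with probability $\mathcal O(1/n)$, which proves part 1.

By (14), the first weights under $\rho_0$ and $\rho_t$ differ by at least $|t|/50$. Exchanging points $2$ and $3$ preserves the kernels. Hence the matrices of one subset have the same law under $\rho_t^{\otimes r}$ as under
$$\nu_t=\tfrac12\big(\rho_t^{\otimes r}+\rho_{-t}^{\otimes r}\big).$$
Since $\sum_x\rho_t(x)\rho_{t'}(x)/\rho_0(x)=1+tt'/3$,
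$$1+\chi^2(\nu_t\,\|\,\rho_0^{\otimes r})=\frac{(1+t^2/3)^r+(1-t^2/3)^r}2\le\cosh\frac{rt^2}3\le e^{r^2t^4/18}.$$
For $B$ independent subsets, the divergence is at most $e^{nrt^4/18}-1$. Taking $t=(nr)^{-1/4}$ gives $\mathrm{TV}\le1/2$. Le Cam's inequality then gives expected error at least $t/200$. $\square$
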